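# Some Comparisons of Deviation Probabilities for Latin Hypercube and Monte Carlo Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

For separable and for monotone integrands, the Chernoff bound on a deviation probability is known to be no larger under Latin Hypercube sampling than under Monte Carlo sampling. We ask whether the probabilities themselves are ordered. At a common threshold they are not: even in one dimension, the Latin Hypercube probability can be larger by a factor exponential in the sample size $n$. We show that, for bounded integrands, the order is restored by moving the threshold by $C\omega/n$. Here $\omega$ is the oscillation of the integrand and $C$ is an absolute constant, independent of the dimension. The comparison holds for every bounded integrand if the deviation is at most a small absolute constant times the variance divided by $\omega$. It holds for all deviations if the bounded integrand is separable or monotone. The main tool is a zero-free region for multi-dimensional permanents whose radius does not depend on the dimension.

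## 1 Introduction

Let $h:[0,1]^d\to\mathbb R$ be bounded, measurable and non-constant, and let $U$ be uniform on $[0,1]^d$. Write

$$\mu=\mathbb E[h(U)],\qquad v=\operatorname{Var}h(U),\qquad \omega=\sup h-\inf h .$$

The mean $\mu$ is estimated by $S_n/n$, where $S_n=\sum_{i=1}^n h(Z_i)$. The points $Z_i$ may be independent and uniform (Monte Carlo sampling, MC), or they may come from the Latin Hypercube sampling (LHS) method of McKay, Beckman, and Conover (1979).

In terms of variance, the two methods are well understood. LHS is no worse than MC when $h$ is monotone in each argument (McKay et al. 1979), or in all arguments but one (Hoshino and Takemura 2000). For an arbitrary $h$, in any dimension, it loses at most a factor $n/(n-1)$ (Owen 1997).

Drew and Homem-de-Mello (2012) began the corresponding study of deviation probabilities. For one-dimensional, separable and monotone functions, they show that the Chernoff bound under LHS is at most the Chernoff bound under MC, for every $n$. They point out that this compares only upper bounds, and they suggest, with numerical support, that the probabilities may be ordered as well. In this paper we ask how far the threshold must be moved for that to be true.

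A simple example shows that it must be moved a little. Let $n\ge2$, $0<\lambda<1$, and let $h$ be the indicator of $[1-\lambda/n,1]$. The estimator overshoots $\mu$ by at least $(1-\lambda)/n$ with probability $\lambda$ under LHS. Under MC it overshoots at all with the smaller probability $1-(1-\lambda/n)^n$.

We prove that a shift of this order is enough. There are absolute constants $c,C>0$ such that, for all $n$ and $d$,

$$\mathbb P\Big(\frac1nS_n^{LHS}-\mu\ \ge\ \delta+\frac{C\omega}{n}\Big)\ \le\ \mathbb P\Big(\frac1nS_n^{MC}-\mu\ \ge\ \delta\Big) \tag{1}$$

in each of the following cases:

1. $h$ is any bounded function and $0\le\delta\le cv/\omega$ (Theorem 2).
2. $h$ is bounded and either separable or monotone in all but at most one argument, and $\delta\ge0$ is arbitrary (Theorem 3).

There is no constant factor on the right-hand side of (1). The range in the first case does not shrink with $n$, so it includes exponentially small probabilities. Some restriction on that range is necessary. Our constants are far from optimal, and we do not compute them.

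The first case is relevant to stochastic optimization, where the choice between two decisions depends on the difference of their costs. That difference need not be monotone even if each cost is.

The closest earlier result is due to Hoeffding (1956), whose comparison of independent trials with the binomial law gives (1) for indicator functions in one dimension. For general one-dimensional functions, Montgomery-Smith and Pruss (2001) compare the two-sided tails after multiplying both the probability and the threshold by constants. Goldstein, Rinott, and Scarsini (2011) compare stratified estimators in stochastic orders, including the convex order. Loh (1996) gives a Berry–Esseen bound for LHS in fixed dimension. Chen, Fang, and Shao (2013) give moderate deviations for permutation sums, which correspond to $d=2$.

Our proof starts from the fact that the moment generating function of $S_n^{LHS}$ is a normalized $d$-dimensional permanent. Barvinok (2017) shows that such a permanent is nonzero when all entries are within $\eta_d$ of 1, where $\eta_2=0.5$, $\eta_3\approx0.272$, $\eta_4\approx0.184$, and $\eta_d$ is of order $1/d$. We obtain the radius $0.23$ for every $d$ (Theorem 1). This is what keeps the dimension out of (1).

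Section 2 collects background material. Section 3 studies the moment generating function under LHS, and Section 4 proves (1). Section 5 gives examples that limit possible improvements, and Section 6 concludes.

## 2 Background

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Finite sets and cubes carry the uniform distribution.

### 2.1 Large Deviations

For a bounded random variable $Y$ with mean zero, let

$$\Lambda_Y(\theta)=\log\mathbb E[e^{\theta Y}],\qquad I_Y(t)=\sup_{\theta\ge0}\,[\theta t-\Lambda_Y(\theta)].$$

Let $\mathbb P_\theta$ be the measure with density $e^{\theta Y-\Lambda_Y(\theta)}$. With $N$ standard normal and $x\geq0$, put

$$\Theta(x)=\mathbb E[e^{-xN};N\ge0],\qquad G(x)=\mathbb P(N\ge\sqrt{2x})=e^{-x}\,\Theta(\sqrt{2x}),$$

and let $G(\infty)=0$. The function $\Theta$ is decreasing, $x\Theta(x)$ is increasing, and $e^{-x}/2\le\Theta(x)\le1/2$. In particular,

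$$G(x+y)\le e^{-y}G(x)\qquad(x,y\ge0). \tag{2}$$

The next lemma turns a Chernoff exponent into a probability. Its form is that of the binomial bounds of Zubkov and Serov (2013). The proof uses the change of measure as in Talagrand (1995) and Fan, Grama, and Liu (2012).

**Lemma 1** *Let $Y$ be bounded, centered and non-constant. Fix $\theta\ge0$ and $K\ge1$, and set $t=\Lambda_Y'(\theta)$ and $s^2=\Lambda_Y''(\theta)$. Suppose that*

*(a) $|\Lambda_Y'''|\le K\Lambda_Y''$ on $[0,\theta]$;*

*(b) under $\mathbb P_\theta$, the law of $X=Y-t$ is within Kolmogorov distance $K/s$ of that of $sN$.*

*Then*

$$\mathbb P(Y\ge t+100K)\ \le\ G(I_Y(t))\ \le\ \mathbb P(Y\ge t-100K). \tag{3}$$

**Proof.** Write $I=I_Y(t)=\int_0^\theta u\Lambda_Y''(u)\,du$ and $M=\Theta(\theta s)$. By (a), $\sqrt{2I}$ is within a factor $e^{K\theta/2}$ of $\theta s$. The monotonicity properties of $\Theta$ give

$$e^{-K\theta/2}M\le e^{I}G(I)\le e^{K\theta/2}M. \tag{4}$$

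Also, for every real $k$,

$$e^{I}\,\mathbb P(Y\ge t+k)=\mathbb E_\theta[e^{-\theta X};X\ge k]. \tag{5}$$

Suppose first that $s\ge k:=20K$. The variables $X_\pm=X\pm K/2$ are within Kolmogorov distance $2K/s$ of $sN$, and $\mathbb P(0\le sN<k)\ge k/(5s)=4K/s$. The function $e^{-\theta x}1_{\{x\ge k\}}$ has total variation at most $2e^{-\theta k}$. Hence

$$\mathbb E_\theta[e^{-\theta X_-};X_-\ge k]\le M-e^{-\theta k}\,\mathbb P(0\le sN<k)+\frac{4K}{s}e^{-\theta k}\le M .$$

The same argument with the function $\min(1,e^{-\theta x})1_{\{x\ge-k\}}$ gives

$$\mathbb E_\theta[e^{-\theta X_+};X_+\ge -k]\ge M+\mathbb P(-k\le sN<0)-\frac{4K}{s}\ge M .$$

Together with (4) and (5), these two bounds yield (3).

Suppose now that $s<20K$. By Chebyshev's inequality,

$$\mathbb E_\theta[e^{-\theta X};X\ge100K]\le e^{-100K\theta}/25\le e^{-K\theta/2}M,$$

which gives the first inequality in (3).

For the second, choose $\theta'\in[0,\theta]$ with $\Lambda_Y'(\theta')=t':=\max(t-50K,0)$. By (a), $\Lambda_Y''(\theta')\le s^2+K(t-t')\le450K^2$. So the event $\{|Y-t'|\le50K\}$ has $\mathbb P_{\theta'}$-probability at least $1/2$. On this event $Y\ge t-100K$. Moreover $\theta'Y-\Lambda_Y(\theta')\le I$ there, because either $\theta'=0$ or $Y\le t$. Thus $\mathbb P(Y\ge t-100K)\ge e^{-I}/2\ge G(I)$. □

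**Corollary 1** *If $Y$ is a centered finite sum of independent variables, each taking values in an interval of length 1, then (3) holds with $K=1$ for all $t\ge0$.*

**Proof.** The case $Y=0$ is trivial. Under $\mathbb P_\theta$ the summands are independent, and the third absolute central moment of each is at most its variance. This gives (a), and (b) follows from the Berry–Esseen theorem, whose constant is less than 1. So (3) holds for $0\le t<b:=\operatorname{ess\,sup}Y$. Letting $t\uparrow b$ gives the case $t=b$. For $t>b$ we have $I_Y(t)=\infty$, and (3) is trivial. □

### 2.2 Latin Hypercube Sampling

Let $\pi_1,\dots,\pi_d$ be uniform permutations of $[n]=\{1,\dots,n\}$, and let the $V_i^j$ be uniform on $[0,1]$, all independent. The LHS points are given by $Z_i^j=(\pi_j(i)-1+V_i^j)/n$. We identify the $n^d$ cells of the grid with $[n]^d$.

A function on a product space is *separable* if it is a sum of functions of single coordinates. We write $g=\sum_{A\subseteq[d]}g_A$ for the ANOVA decomposition of $g$, whose terms are orthogonal. The *main effect* of $g$ is $\sum_j g_{\{j\}}$.

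A *box of size $m$* is a set $R=R^1\times\dots\times R^d\subseteq[n]^d$ with $|R^j|=m$ for all $j$. A *design* in $R$ is a set of $m$ points of $R$, no two of which agree in any coordinate. For $f:[n]^d\to\mathbb C$, let $F(R)$ be the average of $\prod_{x\in\mathcal D}f(x)$ over all designs $\mathcal D$ in $R$. The box of size zero has $F=1$.

We write $F[f]$ for $F([n]^d)$. This is the $d$-dimensional permanent of $f$ divided by $(n!)^{d-1}$. If $f(x)$ is the average of $e^{zh}$ over the cell $x$, then

$$\mathbb E[\exp(zS_n^{LHS})]=F[f]. \tag{6}$$

For $y\in R$, let $R-y=\prod_j(R^j\setminus\{y^j\})$ and $w_R(y)=F(R-y)$. Every design has exactly one point whose $j$th coordinate takes a given value. Hence, for $y$ uniform on $R$,

$$F(R)=\mathbb E[f(y)w_R(y)\mid y^j]\qquad\text{for every } j. \tag{7}$$

Now let $m\ge2$ and $\rho=1/(m-1)$. Take $y$ uniform on $R$ and, given $y$, take $x$ uniform on $R-y$. The pairs $(x^j,y^j)$ are independent, and each is exchangeable. An ANOVA term $g_A$ on $R$ sums to zero in every coordinate belonging to $A$. Therefore

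$$\mathbb E[g_A(x)\mid y]=(-\rho)^{|A|}g_A(y). \tag{8}$$

### 2.3 Auxiliary Results

We use three known results.

**(R1)** (Hitczenko 1988.) Let $(D_j)$ and $(D_j')$ be martingale difference sequences for the same filtration $(\mathcal F_j)$. Suppose $D_j$ and $D_j'$ have the same conditional law given $\mathcal F_{j-1}$. Then $\|\sum D_j'\|_p\le C_p\|\sum D_j\|_p$ for $1<p<\infty$, where $C_p$ depends only on $p$. The complex case follows from the real one.

**(R2)** (Carlen, Lieb, and Loss 2006.) If $\pi$ is a uniform permutation and $u_1,\dots,u_n$ are nonnegative functions on $[n]$, then $\mathbb E\prod_iu_i(\pi(i))\le\prod_i\|u_i\|_2$. We apply this to $\pi_1,\dots,\pi_d$ in turn and use Jensen's inequality within cells. For nonnegative $u$ on $[0,1]^d$ this gives $\mathbb E\prod_iu(Z_i)\le\|u\|_2^n$ under LHS.

**(R3)** Uniform permutations and independent families are negatively associated. Negative association is preserved by unions of independent families and by nondecreasing functions of disjoint subfamilies (Joag-Dev and Proschan 1983). If bounded variables $Y_i$ are negatively associated, and the $Y_i'$ are independent with the same marginals, then $\mathbb E\,\varphi(\sum Y_i)\le\mathbb E\,\varphi(\sum Y_i')$ for every convex $\varphi$ (Shao 2000).

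The main effect of a bounded function is not bounded uniformly in $d$. The next lemma supplies a bounded substitute.

**Lemma 2** *Let $a=\sum_ja_j(x^j)$ be real, with $\mathbb Ea_j=0$, $|a_j|\le1$ and $\|a\|_2\le1$. There is a function $b$ with mean zero and main effect $a$ such that $|b|\le8$ and $\|b\|_2\le2\|a\|_2$.*

**Proof.** Let $b_1=2\sin(a/2)-\mathbb E[2\sin(a/2)]$, so that $|b_1|\le4$ and $\|b_1\|_2\le\|a\|_2$. The $j$th term of its main effect is $u_j(a_j)-\mathbb Eu_j(a_j)$, where

$$u_j(s)=2\,\mathbb E\sin\Big(\tfrac12\big(s+\textstyle\sum_{i\ne j}a_i\big)\Big).$$

For $|s|\le1$ we have $0\le1-u_j'(s)\le(s^2+1)/8\le1/4$. Let $a'$ be $a$ minus the main effect of $b_1$. Its terms are then bounded by $1/2$, and $\|a'\|_2\le\|a\|_2/4$. Thus $2a'$ satisfies the hypotheses, and the same construction applied to it gives a function $b_2$. Continuing in this way, we take $b=\sum_{k\ge1}2^{1-k}b_k$. □

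## 3 The Moment Generating Function

In this section and the next we normalize $h$ so that $\mu=0$ and $\omega=1$. Since $|S_n|\le n$, inequality (1) is trivial for $n\le2$, and we assume $n\ge3$. Put

$$S=S_n^{LHS},\qquad S^*=S_n^{MC},\qquad \tau^2=\operatorname{Var}S,\qquad\sigma^2=\operatorname{Var}S^*=nv,$$

and write $\Lambda=\Lambda_S$, $\Lambda^*=\Lambda_{S^*}$ and $I^*=I_{S^*}$.

### 3.1 A Zero-Free Region

Like Barvinok (2017), we use (7) and induction on the size of the box. He bounds the angle between any two values of $w_R$, which costs a factor of order $d$. We bound the variance of $w_R$ instead. The tool is an antisymmetric function, as in the method of exchangeable pairs (Chatterjee 2007).

**Lemma 3** *Let $R$ have size $m\ge2$, and let $x,y$ be as in Section 2.2. Put $W=F(R-y-x)$ and $g=f-1$. For every $\psi:R\to\mathbb C$ with mean zero there is a function $\Phi(x,y)$, separable in $x$ for each $y$, such that*

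$$\mathbb E[\psi\, w_R]=\mathbb E[\Phi\, g(x)\,W] \tag{9}$$

*and $\|\Phi\|_p\le B_p\|\psi\|_p$ for $1<p<\infty$. Here $B_p$ depends only on $p$, and we may take $B_2=\sqrt2$.*

**Proof.** Let $D_j=\mathbb E[\psi\mid y^1,\dots,y^j]-\mathbb E[\psi\mid y^1,\dots,y^{j-1}]$, and let $D_j'$ be the same function with $y^j$ replaced by $x^j$. Define

$$\Phi=\frac1{1+\rho}\sum_{j=1}^d(D_j-D_j').$$

Since $\mathbb E[D_j'\mid y]=-\rho D_j$, we have $\mathbb E[\Phi\mid y]=\psi(y)$.

The difference $D_j-D_j'$ is a function of $(y,x^j)$. Applying (7) to $R-y$ gives $w_R(y)=\mathbb E[f(x)W\mid y,x^j]$. Hence

$$\mathbb E[(D_j-D_j')\,w_R(y)]=\mathbb E[(D_j-D_j')f(x)W].$$

Exchanging $x^j$ and $y^j$ preserves the joint law and the value of $W$, and it changes the sign of $D_j-D_j'$. So $\mathbb E[(D_j-D_j')W]=0$, and $f$ may be replaced by $g$. Summing over $j$ proves (9).

The sequences $(D_j)$ and $(D_j')$ satisfy the hypothesis of (R1) for the filtration generated by the pairs $(x^j,y^j)$. This gives $B_p$. Finally, the differences $D_j-D_j'$ are orthogonal and $\|D_j-D_j'\|_2^2=2(1+\rho)\|D_j\|_2^2$. Therefore $\|\Phi\|_2^2=2\|\psi\|_2^2/(1+\rho)$. □

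Let $B=\max(B_{4/3},B_2,B_4)$ and $\eta_0=1/(16B)$.

**Theorem 1** *For all $n,d\ge1$, if $|f-1|\le0.23$ on $[n]^d$, then every nonempty box $R$ satisfies $F(R)\ne0$ and $\|w_R\|_2\le2|F(R)|$. If $|f-1|\le\eta_0$, then also $\|w_R\|_4\le2|F(R)|$.*

**Proof.** Let $\eta=\max|f-1|$ and $w=w_R$. For a box of size 1 we have $w=1$ and $|F(R)|\ge1-\eta$, so the claims hold.

Let $R$ have size $m\ge2$, and let $p\in\{2,4\}$ be the exponent under consideration. Note that $W=w_{R-y}(x)$. By induction, $w$ has no zeros and $\|W\|_p\le2\|w\|_p$. By (7),

$$|F(R)|\ge|\mathbb Ew|-\eta\|w\|_p.$$

For $p=2$, take $\psi=\overline{w-\mathbb Ew}$ in (9). This gives $\|w-\mathbb Ew\|_2\le2\sqrt2\,\eta\|w\|_2$. Consequently, for $\eta\le0.23$,

$$|F(R)|\ge\big(\sqrt{1-8\eta^2}-\eta\big)\|w\|_2\ge\tfrac12\|w\|_2>0 .$$

For $p=4$, we use (9) and duality, losing a factor 2 in centering the test function. This gives $\|w-\mathbb Ew\|_4\le4B\eta\|w\|_4$. Hence $|F(R)|\ge(1-4B\eta-\eta)\|w\|_4\ge\frac12\|w\|_4$ for $\eta\le\eta_0$. □

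It follows that $\log F[f]$ has an analytic branch on the region $|f-1|\le0.23$ that vanishes at $f=1$.

### 3.2 Comparison with Monte Carlo

We next show that $w_R$ is nearly constant when $g=f-1$ has a small separable part. Let $\gamma(R)$ be the $L^2(R)$ norm of the projection of $g|_R$ onto the separable functions on $R$, constants included. Let $\Delta_q(R)=\|w_R-\mathbb Ew_R\|_q$.

**Lemma 4** *If $|f-1|\le\eta_0$ and $R_0=[n]^d$, then*

$$\Delta_{4/3}(R_0)\le C\,|F[f]|\,\big(\gamma(R_0)+n^{-1}\big),\qquad \Delta_2(R_0)\le C\,|F[f]|\,\big(\gamma(R_0)+n^{-1/2}\big).$$

**Proof.** We first control the change in $\gamma$ when a point is removed. For a box $R$ of size $m\ge2$, let $\xi(y)=(\gamma(R-y)-2\gamma(R))_+$. We claim that

$$0\le\xi\le1,\qquad\|\xi\|_2\le3\rho. \tag{10}$$

Since $\gamma\le1$, only the second bound needs proof, and only for $m\ge3$.

On $R$, write $g=g_\emptyset+a+r$, where $a$ is the main effect. On $R-y$, the separable function $g_\emptyset+a$ has mean $g_\emptyset-\rho a(y)$ and variance at most $2\|a\|_2^2$. Its norm there is thus at most $2\gamma(R)+\rho|a(y)|$.

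The squared norm of the separable projection of $r$ on $R-y$ is

$$|\mathbb E[r(x)\mid y]|^2+\sum_j\operatorname{Var}\big(\mathbb E[r(x)\mid y,x^j]\ \big|\ y\big).$$

Only the terms $g_A$ with $j\in A$ contribute to the $j$th variance. As in (8), the conditional expectation of such a term is $(-\rho)^{|A|-1}g_A$, evaluated at $y$ with $y^j$ replaced by $x^j$. That point is uniform on $R$. By orthogonality, the expectation of the last display is at most

$$\sum_{|A|\ge2}\big(\rho^{2|A|}+|A|\rho^{2|A|-2}\big)\|g_A\|_2^2\le3\rho^2,$$

where we used $\rho\le1/2$. Hence $\|\xi\|_2\le\rho+\sqrt3\rho$, which proves (10).

Now obtain $R_{\ell+1}$ from $R_\ell$ by removing a uniform point. For $\ell\le n-2$, the box $R_\ell$ has $\rho=1/(n-\ell-1)\le(\ell+2)/n$. By (10), for $p\in\{2,4\}$,

$$\|\gamma(R_{\ell+1})\|_p\le2\|\gamma(R_\ell)\|_p+\big(3(\ell+2)/n\big)^{2/p}.$$

Iterating this inequality, and likewise the $L^4$ bound of Theorem 1, gives for $\ell\le n-1$

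$$\|\gamma(R_\ell)\|_p\le C2^\ell\big(\gamma(R_0)+n^{-2/p}\big),\qquad\|F(R_\ell)\|_4\le2^\ell|F[f]|. \tag{11}$$

Next, split $W$ in (9) as $(W-W_0)+W_0$, where $W_0=\mathbb E[W\mid y]$. Theorem 1 gives $|W_0|\le2|F(R-y)|$. Since $\Phi$ is separable in $x$,

$$|\mathbb E[\Phi g(x)\mid y]|\le\gamma(R-y)\,\mathbb E[|\Phi|^2\mid y]^{1/2}.$$

Let $q\in\{4/3,2\}$, so that the conjugate exponent is 4 or 2. Hölder's inequality and duality give

$$\Delta_q(R)\le2B\eta_0\|\Delta_q(R-y)\|_q+4B\|\gamma(R-y)F(R-y)\|_q .$$

Here $2B\eta_0=1/8$, and $\Delta_q$ vanishes on boxes of size 1. Therefore

$$\Delta_q(R_0)\le4B\sum_{\ell=1}^{n-1}8^{1-\ell}\,\|\gamma(R_\ell)\|_p\,\|F(R_\ell)\|_4,$$

where $p=2$ if $q=4/3$, and $p=4$ if $q=2$. Inserting (11) completes the proof. □

**Proposition 1** *There is an absolute constant $\theta_*>0$ such that $\Lambda(\theta)\le\Lambda^*(\theta)+6\theta^2$ for $0\le\theta\le\theta_*$.*

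**Proof.** Let $u$ be a real function on $[n]^d$ with mean zero and $|u|\le1$, and let $a$ be its main effect. Take $b$ from Lemma 2 and put $r=u-b$. Then $|r|\le9$, and $r$ has zero mean and zero main effect.

Fix a complex number $z$ with $|z|\le\eta_0/9$. Join $f=1$ to $f=1+zr$ by a segment, and then join $1+zr$ to $1+zu$ by a second segment. Both lie in the region $|f-1|\le\eta_0$. In a direction $\psi$ of mean zero, the derivative of $\log F[f]$ is

$$n\,\mathbb E\big[\psi\,(w_{R_0}-\mathbb Ew_{R_0})\big]\big/F[f].$$

On the first segment $\gamma(R_0)=0$, so the $L^{4/3}$ estimate of Lemma 4 bounds the derivative by $C$. On the second segment $\gamma(R_0)\le\|a\|_2$, so the $L^2$ estimate bounds it by $Cn\|a\|_2(\|a\|_2+n^{-1/2})$. Thus

$$|\log F[1+zu]|\le C(1+n\|a\|_2^2)\qquad(|z|\le\eta_0/9).$$

The constant and linear Taylor coefficients of $z\mapsto\log F[1+zu]$ vanish. By (8), the quadratic coefficient is

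$$\binom n2\sum_{A\ne\emptyset}\Big(\frac{-1}{n-1}\Big)^{|A|}\|u_A\|_2^2\ \le\ 1-\frac n2\|a\|_2^2 .$$

For $\varepsilon>0$ below an absolute constant, Cauchy's estimates now give

$$\log F[1+\varepsilon u]\le\varepsilon^2\Big(1-\frac n2\|a\|_2^2\Big)+C\varepsilon^3(1+n\|a\|_2^2)\le\frac32\varepsilon^2. \tag{12}$$

For $0<\theta\le1$, let $f$ be the cell average of $e^{\theta h}/\mathbb E[e^{\theta h(U)}]$. Then $\mathbb Ef=1$ and $|f-1|\le e^\theta-1\le2\theta$. By (6), $\log F[f]=\Lambda(\theta)-\Lambda^*(\theta)$. It remains to apply (12) with $\varepsilon=2\theta$. □

### 3.3 From the Generating Function to Probabilities

When $h$ is nearly separable, $\tau$ is much smaller than $\sigma$. To apply Lemma 1 we need estimates at the smaller scale.

**Lemma 5** *We have $\tau^2\le2\sigma^2$, and $\Lambda(\theta)\le C\tau^2$ for real $|\theta|\le1/2$.*

**Proof.** Let $a=\sum_ja_j$ be the main effect of the cell average of $h$, viewed as a function on the cube, and let $r=h-a$. LHS integrates $a$ exactly, so $S=\sum_ir(Z_i)$. Let $\bar r$ be the cell average of $r$. By (8), with $\rho=1/(n-1)\le1/2$,

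$$\tau^2=n\|r\|_2^2+n(n-1)\sum_{|A|\ge2}(-\rho)^{|A|}\|\bar r_A\|_2^2 .$$

Hence $\frac34n\|r\|_2^2\le\tau^2\le\frac32n\|r\|_2^2\le2\sigma^2$.

We claim that $\mathbb E[r^2e^{|r|}]\le C\|r\|_2^2$. The $a_j$ are independent, centered and bounded by 1, and their variances sum to at most $1/4$. Let $\mathcal E$ be the event that some partial sum of the $a_j$ exceeds 3 in absolute value. Outside $\mathcal E$ we have $|r|\le4$, so it suffices to bound the contribution of $\mathcal E$.

On $\mathcal E$, condition on the terms up to the first such partial sum, whose absolute value lies in $(3,4]$. The sum $\zeta$ of the remaining terms satisfies $\mathbb P(|\zeta|\le1)\ge3/4$ and $\mathbb E[e^{2|\zeta|}]\le C$. The first fact gives $\|r\|_2^2\ge\mathbb P(|a|\ge2)\ge\frac34\mathbb P(\mathcal E)$. The second gives $\mathbb E[r^2e^{|r|};\mathcal E]\le C\,\mathbb P(\mathcal E)$. The claim follows.

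Since $\mathbb Er=0$, (R2) now yields

$$\Lambda(\theta)\le\frac n2\log\mathbb E[e^{2\theta r}]\le\frac n4\,\mathbb E[r^2e^{|r|}]\le C\tau^2. \qquad\square$$

**Proposition 2** *There are absolute constants $C_1$ and $0<\theta_1\le\min(\theta_*,1/6)$ such that, for all $t\ge0$,*

$$\mathbb P(S\ge t+C_1)\le G(J(t)),\qquad\text{where } J(t)=\max_{0\le\theta\le\theta_1}[\theta t-\Lambda(\theta)].$$

**Proof.** We may assume $\tau>0$. Since $e^{1/5}-1<0.23$, Theorem 1 and (6) show that $\Lambda$ extends analytically to $|z|\le1/5$. On this disc, $\operatorname{Re}\Lambda(z)\le\Lambda(\operatorname{Re}z)\le C\tau^2$ by Lemma 5. The Borel–Carathéodory inequality then gives

$$|\Lambda'''(z)|\le K_0\tau^2\qquad(|z|\le1/10),$$

with $K_0$ absolute. Set $\theta_0=\min(\theta_*,1/20,1/(2K_0))$ and $\theta_1=\theta_0/2$. On $[0,\theta_0]$ we have $\tau^2/2\le\Lambda''\le3\tau^2/2$.

Fix $\theta\in[0,\theta_0]$ and let $s^2=\Lambda''(\theta)$. For $|u|\le\theta_0$, the characteristic function of $S-\Lambda'(\theta)$ under $\mathbb P_\theta$ equals $\exp(-s^2u^2/2+\epsilon(u))$, where

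$$|\epsilon(u)|\le K_0s^2|u|^3/3\le s^2u^2/4.$$

It therefore differs from $e^{-s^2u^2/2}$ by at most $K_0s^2|u|^3e^{-s^2u^2/4}$. Esseen's smoothing inequality bounds the Kolmogorov distance to $sN$ by $C/s$. Thus Lemma 1 applies with an absolute $K$. As $I_S\ge J$, this proves the proposition for $t\le t_0:=\Lambda'(\theta_0)$.

For $t>t_0$, the maximum defining $J(t)$ is attained at $\theta_1$. Since $t_0\le3\tau^2\theta_1$ and $J(t)\le\theta_1t$,

$$\theta_0t-\Lambda(\theta_0)-J(t)=\int_{\theta_1}^{\theta_0}(t-\Lambda'(u))\,du\ \ge\ \theta_1(t-t_0)+\frac{\tau^2\theta_1^2}{4}\ \ge\ \frac{J(t)}{12}\ \ge\ \sqrt{2J(t)}-6 .$$

If $C_1\ge7/\theta_0$, the Chernoff bound at $\theta_0$ gives

$$\mathbb P(S\ge t+C_1)\le\tfrac12e^{-J(t)-\sqrt{2J(t)}}\le G(J(t)). \qquad\square$$

## 4 The Deviation Probabilities

With the normalization of Section 3 and $t=n\delta$, inequality (1) reads

$$\mathbb P(S\ge t+C)\le\mathbb P(S^*\ge t). \tag{13}$$

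Both cases below use the following lemma.

**Lemma 6** *If $t\ge0$ and $t+100\le(\Lambda^*)'(\theta_1)$, then (13) holds with $C=C_1+101$.*

**Proof.** Let $u=t+100$. The supremum defining $I^*(u)$ is attained in $[0,\theta_1]$. On that interval, Proposition 1 gives $\Lambda(\theta)\le\Lambda^*(\theta)+\theta$. Hence $J(u+1)\ge I^*(u)$. By Proposition 2 and Corollary 1,

$$\mathbb P(S\ge u+1+C_1)\le G(I^*(u))\le\mathbb P(S^*\ge t).\qquad\square$$

### 4.1 Case 1: The General Bounded Case

**Theorem 2** *There are absolute constants $c,C>0$ such that (1) holds for all $n$ and $d$, every bounded measurable non-constant $h$, and all $0\le\delta\le cv/\omega$.*

**Proof.** The condition on $\delta$ becomes $0\le t\le c\sigma^2$. Since $|(\Lambda^*)'''|\le(\Lambda^*)''$, we have $(\Lambda^*)''(\theta)\ge e^{-\theta}\sigma^2$ for $\theta\ge0$. Thus $(\Lambda^*)'(\theta_1)\ge\theta_1\sigma^2/2$. Put

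$$\sigma_0^2=400/\theta_1,\qquad L=\sqrt{1+3\sigma_0^2},\qquad c=\min\big(\theta_1/4,\ 1/(4L)\big).$$

If $\sigma\ge\sigma_0$, then $t+100\le\theta_1\sigma^2/2$, and Lemma 6 applies. The case $\sigma=0$ is trivial.

Suppose $0<\sigma<\sigma_0$. Then $\mathbb E(S^*)^4\le\sigma^2+3\sigma^4\le L^2\sigma^2$, and Hölder's inequality gives $\mathbb E|S^*|\ge\sigma^2/L$. As $S^*$ is centered,

$$\frac{\sigma^2}{2L}\le\mathbb E(S^*)_+\le t+\sigma\,\mathbb P(S^*\ge t)^{1/2}.$$

Hence $\mathbb P(S^*\ge t)\ge\sigma^2/(16L^2)$. By Lemma 5 and Chebyshev's inequality, $\mathbb P(S\ge t+C)\le2\sigma^2/C^2$. So (13) holds for $C\ge6L$. □

### 4.2 Case 2: The Separable and Monotone Cases

We call a function *monotone in an argument* if it is nondecreasing in that argument for all values of the others, or nonincreasing in it for all values of the others.

**Assumption 1** *We have $h=\sum_kh_k$, where the $h_k$ are bounded measurable functions of disjoint groups of coordinates, and each $h_k$ is monotone in all but at most one of its arguments.*

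This covers bounded functions that are one-dimensional, separable or monotone.

**Theorem 3** *There is an absolute constant $C$ such that, under Assumption 1, inequality (1) holds for all $n$ and $d$ and all $\delta\ge0$.*

**Proof.** We first compare $S$ with a sum of independent variables. Consider one of the $h_k$ and single out its exceptional coordinate, or any coordinate if there is none. Reflecting a coordinate preserves both sampling laws, so we may take $h_k$ to be nondecreasing in its other coordinates.

Label the sample points by their strata in the exceptional coordinate, and condition on their values in that coordinate. By (R3), the variables $h_k(Z_i)$ are then negatively associated. So replacing all the other coordinates by independent uniforms can only increase the expectation of a convex function of $\sum_ih_k(Z_i)$.

Different groups of coordinates are sampled independently, so we can make this replacement for each $k$ in turn. We obtain a centered sum $S^\circ$ of independent variables, each with range at most 1, such that

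$$\mathbb E(S-\alpha)_+\le\mathbb E(S^\circ-\alpha)_+\qquad\text{for all }\alpha. \tag{14}$$

For each $k$, the laws of the $n$ corresponding summands average to the law of $h_k(U)$. As in Proposition 3 of Drew and Homem-de-Mello (2012), concavity of the logarithm gives $\Lambda_{S^\circ}\le\Lambda^*$. Hence $I_{S^\circ}\ge I^*$.

By Lemma 6, we may assume that $u:=t+100>(\Lambda^*)'(\theta_1)$. The supremum defining $I^*(u)$ can then be restricted to $\theta\ge\theta_1$, so $I^*(u+x)\ge I^*(u)+\theta_1x$ for $x\ge0$.

Let $\kappa=\theta_1^{-1}\log\theta_1^{-1}$ and $\alpha=u+100+\kappa$. By (14), Corollary 1 for $S^\circ$, and (2),

$$\mathbb P(S\ge\alpha+1)\le\int_\alpha^\infty\mathbb P(S^\circ\ge x)\,dx\le\int_\kappa^\infty G(I^*(u+x))\,dx\le\frac{e^{-\theta_1\kappa}}{\theta_1}\,G(I^*(u))=G(I^*(u)).$$

By Corollary 1 for $S^*$, the last quantity is at most $\mathbb P(S^*\ge t)$. □

Both theorems apply equally to $-h$, so they give the same comparison for lower and two-sided deviations. In particular, under Assumption 1, every quantile of the absolute LHS error is at most the corresponding MC quantile plus $C\omega/n$.

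## 5 Examples

The example in Section 1 shows that the order $\omega/n$ cannot be improved in either theorem, and that $C\ge1$. The next two examples address the other features of the results.

**Example 1:** *A constant factor cannot replace the shift in Theorem 3.* For $i\in[n]$ and $j\in[d]$, let $m_{ij}=(n+1)^{n(j-1)+i}$, and put $T=\sum_{i,j}m_{ij}$. Fix a small $\varepsilon>0$. On the $i$th stratum, let $h_j$ equal $m_{ij}$ on a subinterval of relative length $\varepsilon^{m_{ij}}$, and $-ndT$ elsewhere. Take $h(z)=\sum_jh_j(z^j)$, which is bounded and separable. For small $\varepsilon$ we have $\mu<0<T/n$.

The event $S_n\ge T$ requires every sampled coordinate to fall in one of the special subintervals. Under LHS its probability is $\varepsilon^T$.

Under MC, condition on the number $N_{ij}$ of points whose $j$th coordinate lies in stratum $i$. The conditional probability is $\varepsilon^{\sum N_{ij}m_{ij}}$ if that exponent is at least $T$, and zero otherwise. By uniqueness of expansions in base $n+1$, the exponent equals $T$ only when every $N_{ij}=1$. Therefore

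$$\lim_{\varepsilon\to0}\frac{\mathbb P(S_n^{LHS}\ge T)}{\mathbb P(S_n^{MC}\ge T)}=\Big(\frac{n^n}{n!}\Big)^d .$$

This is the largest ratio possible for any event, because LHS is MC conditioned on an event of probability $(n!/n^n)^d$. It is approached by separable functions, for which the Chernoff bounds favor LHS.

**Example 2:** *The restriction on $\delta$ in Theorem 2 cannot be dropped.* Let $d=2$ and let $h$ be the indicator of the $n$ diagonal cells. Then $\mathbb P(S_n^{LHS}\ge n)=1/n!$, while $S_n^{MC}$ is binomial with parameters $n$ and $1/n$. For $k=\lfloor n/(3\log n)\rfloor$ and $n$ large,

$$\mathbb P(S_n^{MC}\ge n-k)\le\binom nkn^{-(n-k)}\le e^{2n/3}n^{-n}<\frac1{n!}.$$

A comparison for all bounded functions and all deviations would thus need a shift of order at least $\omega/\log n$.

## 6 Conclusions

We have compared the deviation probabilities of Latin Hypercube and Monte Carlo estimators at every sample size. At a common threshold, Latin Hypercube sampling can be exponentially worse. After a shift of order $\omega/n$ it is no worse, in any dimension. This holds for all bounded functions when the deviation is at most $cv/\omega$, and for all deviations when the bounded function is separable or monotone.

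Two questions remain open. The first is the best constant in (1); our examples show only that it is at least 1. The second concerns monotone functions, bounded or not. The function in Example 1 is far from monotone, and we do not know whether monotonicity bounds the ratio of the two probabilities, at a common threshold, by an absolute constant.
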